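\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheoremstyle{assumption}{}{}{\itshape}{}{\bfseries}{}{ }{(\thmname{#1}\thmnumber{#2})}
\theoremstyle{assumption}
\newtheorem{assumption}{A}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tail}{\bar\Phi}
\newcommand{\RR}{\mathcal{R}}

\title{Asymptotically Exact Treatment Effect Modifier Discovery\\ When $\log p=o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Searching $p$ covariates for treatment effect modifiers requires tests that are accurate at levels of order $1/p$. Boileau, Leng, Hejazi, van der Laan and Dudoit proved that an estimator of each covariate's importance parameter is asymptotically normal when a nuisance remainder is $o(n^{-1/2})$. In general, normal calibration of such statistics is exact only for $\log p=o(n^{1/3})$, and bootstrap calibration is known to reach $\log p=o(n^{1/2})$. We show that the signed root of a profile empirical likelihood has normal tails, in relative error, at all deviations $x=o(\sqrt n)$. The relative error is $O\{(1+x)/\sqrt n\}$ plus a term for the remainder, under any correlation among the covariates. For weakly dependent covariates we obtain asymptotically exact simultaneous coverage whenever $\log p=o(n)$, and the remainder need only be $o(\sqrt{\log p/n})$. With $k\to\infty$ detectable modifiers and bounded covariance eigenvalues, the false discovery proportion converges to its nominal level if the remainder is $o(\sqrt{k\log p/n})$. Lower bounds show that no procedure can relax these orders.
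\end{abstract}

\section{Introduction}\label{sec:intro}

A treatment effect modifier (TEM) is a baseline covariate along which the effect of a treatment varies. In genomic studies the number $p$ of candidates usually exceeds the sample size $n$. Each candidate is tested, and the tests are read at levels of order $1/p$. Error control therefore depends on the relative accuracy of a null distribution far out in its tail.

Boileau, Leng, Hejazi, van der Laan and Dudoit \cite{source}, extending \cite{boileau22}, assign to each covariate a variable importance parameter (TEM-VIP), the slope of a conditional treatment effect on that covariate. Their main result is Theorem~2 of \cite{source}, with analogues in Theorems~3, 5 and~6. It states that debiased estimators of a TEM-VIP are asymptotically linear and normal if a second-order remainder in the nuisance estimators is $o_P(n^{-1/2})$. This justifies a Wald test for one covariate at a fixed level. Two obstacles appear when all covariates are tested together.

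The first is skewness. The normal approximation to the tail of Student's statistic has vanishing relative error for deviations $x=o(n^{1/6})$ \cite{shao}, which corresponds to $\log p=o(n^{1/3})$. Beyond this range, false discovery rate control can fail \cite{liushao}. The same limit governs high-dimensional central limit theorems. Chernozhukov, Chetverikov, Kato and Koike \cite{cckk26} recently obtained Gaussian approximation over rectangles for bounded data, any covariance matrix and $\log p=o(n^{1/3})$, and showed that independent skewed coordinates attain their error bound. See \cite{optrate} for a refinement and \cite{selfnorm} for maxima of self-normalized sums. Bootstrap calibration of Student's statistic corrects for skewness and reaches $\log p=o(n^{1/2})$ \cite{fhy,liushao}. This is the widest range we know of for asymptotically exact calibration of nonparametric moment hypotheses without symmetry. Concentration inequalities reach $\log p=o(n)$, but give conservative tests.

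The second obstacle is nuisance estimation. Existing theory for many debiased estimators \cite{bccw,quintas} bounds the largest bias and then applies Gaussian anti-concentration. This calls for a remainder of order at most $o\{(n\log p)^{-1/2}\}$, a condition that tightens as $p$ grows.

We remove both obstacles. We keep the one-step estimator of \cite{source}, with nuisance functions fitted on a separate sample, and replace its Wald statistic by the signed root of a profile empirical likelihood.
\begin{enumerate}
\item The signed root agrees with the Wald statistic to first order, and its tails are normal in relative error for all $x=o(\sqrt n)$, up to an explicit term for the remainder (Theorem~\ref{thm:tail}). The covariates may be discrete, skewed and arbitrarily correlated.
\item Under weak dependence, simultaneous coverage is asymptotically exact for $\log p=o(n)$ and a remainder $o(\sqrt{\log p/n})$ (Theorem~\ref{thm:band}). This remainder condition is weaker than the one used in \cite{source} for a single covariate.
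\item When there are $k$ modifiers, a false discovery rate procedure remains exact with a remainder that is larger by a further factor of up to $\sqrt k$ (Theorem~\ref{thm:fdr}).
\item Neither the range of $p$ nor the order of the remainder can be improved by any method (Theorem~\ref{thm:lower}).
\end{enumerate}

Empirical likelihood is due to Owen \cite{owen}. Its higher-order accuracy at fixed levels was shown in \cite{dhr}, and it has been used with estimated nuisance functions \cite{bravo} and for marginal screening \cite{ctw}. The closest precedent for Theorem~\ref{thm:tail} is Mykland's work. He interpreted empirical likelihood as a parametric ``dual'' likelihood \cite{mykland95}, and related the large deviations of signed roots to their cumulants and to Bartlett identities \cite{mykland99}. The tail accuracy of likelihood-type statistics is also a theme of saddlepoint theory \cite{bn,rry}, and Kitamura \cite{kitamura} studied the large deviations of empirical likelihood on the logarithmic scale. We know of no earlier relative error bound for profile empirical likelihood that covers the whole range $x=o(\sqrt n)$ uniformly over bounded distributions. Our proofs use Cram\'er's change of measure, Fourier smoothing as in Stone \cite{stone}, and a count of correlated index sets as in Cai, Liu and Xia \cite{clx}. The lower bound for the remainder adapts the random sign constructions of \cite{robins,bkw}.

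Section~\ref{sec:cont} gives the procedure and its guarantees for continuous and binary outcomes. Section~\ref{sec:tte} covers censored outcomes, and Section~\ref{sec:general} covers other importance parameters. Lower bounds are in Section~\ref{sec:lower}, and limitations are discussed in Section~\ref{sec:disc}. The Appendix contains the proofs.

\section{Continuous and Binary Outcomes}\label{sec:cont}

\subsection{Problem Setting}

We observe independent copies $O_1,\dots,O_n$ of $O=(W,A,Y)\sim P_0$. Here $W\in\mathbb R^p$ holds the covariates, $A\in\{0,1\}$ is the treatment and $Y\in[0,1]$ is the outcome. Both $P_0$ and $p$ may depend on $n$. Put $g_a(W)=\Prob(A=a\mid W)$ and $Q_a(W)=\E[Y\mid A=a,W]$. We write $Ph=\int h\,dP$, $P_n$ for the empirical distribution, $\|\cdot\|_q$ for the norm of $L_q(P_0)$, and $\tail$ for the standard normal upper tail function.

\subsection{Causal Parameters and Identifiability}

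Under consistency, positivity and no unmeasured confounding, $Q_a(W)$ is the conditional mean of the potential outcome under treatment $a$. The absolute and relative TEM-VIPs are then identified \cite[Theorem~1 and Corollary~1]{source} as
\[
\Theta_j=\frac{\Cov\{W_j,f(W)\}}{\Var(W_j)},\qquad j=1,\dots,p,
\]
with $f=Q_1-Q_0$ and $f=\log(Q_1/Q_0)$, respectively. We treat the two together and call $W_j$ a TEM if $\Theta_j\ne0$. The means of the covariates are unknown.

\subsection{Inference}

\paragraph{Preliminaries}
Let $\hat g_a$ and $\hat Q_a$ be fitted by any method on an independent training sample. We condition on that sample throughout. Our limit theorems hold along arbitrary sequences of fits, so they also hold unconditionally when the assumptions are met in probability, with statements about expected counts understood conditionally.

Let $d_a=\hat Q_a+I(A=a)(Y-\hat Q_a)/\hat g_a$. The pseudo-outcomes of \cite{source} are
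\begin{equation}\label{eq:U}
U=d_1-d_0\quad\text{(absolute)},\qquad
U=\sum_{a=0}^1(2a-1)\Big(\log\hat Q_a+\frac{d_a}{\hat Q_a}\Big)\quad\text{(relative)}.
\end{equation}
Define the \emph{remainder} $r(W)=\E[U\mid W]-f(W)$. With $r_a=\E[d_a\mid W]-Q_a=(g_a/\hat g_a-1)(Q_a-\hat Q_a)$, the two remainders are
\begin{equation}\label{eq:r}
r=r_1-r_0,\qquad
r=\sum_{a=0}^1(2a-1)\Big(\frac{r_a}{\hat Q_a}+\frac{Q_a}{\hat Q_a}-1-\log\frac{Q_a}{\hat Q_a}\Big).
\end{equation}
If $\hat g_a$ is bounded away from zero, the first satisfies $\|r\|_q\le C\sum_a\|\hat g_a-g_a\|_{2q}\|\hat Q_a-Q_a\|_{2q}$. If $Q_a$ and $\hat Q_a$ are also bounded away from zero, the second satisfies the same bound with $C\sum_a\|\hat Q_a-Q_a\|_{2q}^2$ added. The rate conditions of Theorems~2 and~3 in \cite{source} thus give $\|r\|_1=o_P(n^{-1/2})$. For the absolute parameter in a randomized trial, taking $\hat g_a=g_a$ gives $r=0$.

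\paragraph{Influence Function}
Let $\bar W_j=W_j-P_0W_j$ and $\bar U=U-P_0U$. The slope of $U$ on $W_j$ and its influence function are
\[
\tilde\Theta_j=\frac{\Cov(W_j,U)}{\Var(W_j)}=\Theta_j+\frac{P_0[\bar W_jr]}{\Var(W_j)},
\qquad
\sigma_jD_j=\frac{\bar W_j(\bar U-\tilde\Theta_j\bar W_j)}{\Var(W_j)},
\]
where $\sigma_j$ is chosen so that $P_0D_j^2=1$. At the true nuisance functions, $\sigma_jD_j$ is the efficient influence function of $\Theta_j$. It differs from the expression in \cite{source} by the centering of $U$, which accounts for estimating the mean of $W_j$. We write $\beta_j=\sqrt n\,|\tilde\Theta_j-\Theta_j|$ for the scaled bias.

\paragraph{Estimators}
With covariates centered at their sample means, the one-step estimator $\hat\Theta_j$ is the least squares slope of $U_i$ on $W_{ij}$. For positive weights $\omega=(\omega_1,\dots,\omega_n)$ summing to one, let $\hat\Theta_j(\omega)$ be the weighted least squares slope, fitted with an intercept. Define
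\begin{equation}\label{eq:R}
\ell_j(\theta)=\inf\Big\{-\sum_{i=1}^n\log(n\omega_i):\hat\Theta_j(\omega)=\theta\Big\},
\qquad
R_j(\theta)=\operatorname{sign}(\hat\Theta_j-\theta)\sqrt{2\ell_j(\theta)}.
\end{equation}
Here $\inf\emptyset=\infty$, and we set $R_j\equiv0$ if $W_j$ is constant in the sample. For $0<\nu<p$, let $z_\nu$ solve $2p\tail(z_\nu)=\nu$. Our confidence sets and $p$-values are
\[
\mathcal C_j(\nu)=\{\theta:|R_j(\theta)|<z_\nu\},\qquad \pi_j=2\tail(|R_j(0)|).
\]
No resampling is involved.

\paragraph{Asymptotic Behavior}
Fix a constant $B\ge1$.

\begin{assumption}\label{a:bdd}
Boundedness: $|U|$, $|f(W)|$ and all $|W_j|$ are at most $B$.
\end{assumption}
\begin{assumption}\label{a:var}
Non-degeneracy: $\Var(W_j)\ge1/B$ and $\sigma_j\ge1/B$ for all $j$.
\end{assumption}

\begin{theorem}\label{thm:tail}
Under A\ref{a:bdd} and A\ref{a:var}, there are $c,C>0$ depending only on $B$ such that, for all $n$, $p$ and $j$, and for either sign,
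\begin{equation}\label{eq:main}
\left|\frac{\Prob\{\pm R_j(\Theta_j)\ge x\}}{\tail(x)}-1\right|\le C(1+x)\big(n^{-1/2}+\beta_j\big)
\end{equation}
whenever $x\ge0$ and $(1+x)(n^{-1/2}+\beta_j)\le c$. Moreover $\beta_j\le C\sqrt n\|r\|_1$. If $\beta_j\to0$, then
\begin{equation}\label{eq:linear}
R_j(\Theta_j)=\frac{\sqrt n(\hat\Theta_j-\Theta_j)}{\sigma_j}+o_P(1)=\frac1{\sqrt n}\sum_{i=1}^nD_j(O_i)+o_P(1).
\end{equation}
\end{theorem}

Equation~\eqref{eq:linear} and the case of fixed $x$ in \eqref{eq:main} give the asymptotic linearity and normality established in \cite{source}. The estimator is efficient if $U$ converges in $L_2$ to its value at the true nuisance functions. The new content is the range of $x$, which is $o(\sqrt n)$ when $r=0$. A change of statistic is needed to reach it. For a centered covariate with values $\pm1$, the Wald statistic of \cite{source} is Student's statistic for $W_jU$, so skewness limits it to $x=o(n^{1/6})$.

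\begin{corollary}\label{cor:any}
Assume A\ref{a:bdd} and A\ref{a:var}, let $p\to\infty$ with $\log p=o(n)$, and fix $\nu>0$. With probability tending to one,
\[
|\theta-\hat\Theta_j|\le\big(1+C\sqrt{\log p/n}\big)\frac{z_\nu\sigma_j}{\sqrt n}
\qquad\text{for all $j$ and all $\theta\in\mathcal C_j(\nu)$.}
\]
If $\|r\|_1=o\{(n\log p)^{-1/2}\}$, the expected number of $j$ with $\Theta_j\notin\mathcal C_j(\nu)$ tends to $\nu$.
\end{corollary}

The sets are therefore no wider than Wald intervals to first order. Taking $\nu=\alpha$ gives asymptotic simultaneous coverage of at least $1-\alpha$ under any correlation structure.

To obtain exact coverage and a weaker condition on $r$, we limit the dependence. Let $\Lambda$ be the larger of $1$ and the top eigenvalue of $\Cov(W)$.

\begin{assumption}\label{a:dep}
Weak dependence: $\log\Lambda=o(\log p)$, and $|P_0[D_jD_{j'}]|\le\rho$ for all $j\ne j'$ and a fixed $\rho\in[0,1)$.
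\end{assumption}
\begin{assumption}\label{a:dim}
Dimension: $n\le Bp$ and $\log p=o(n)$.
\end{assumption}

\begin{theorem}\label{thm:band}
Assume A\ref{a:bdd}--A\ref{a:dim} and $\|r\|_1=o(\sqrt{\log p/n})$. For fixed $\nu>0$, the number of $j$ with $\Theta_j\notin\mathcal C_j(\nu)$ converges in distribution to a Poisson variable with mean $\nu$. In particular, for $\nu=-\log(1-\alpha)$,
\[
\Prob\{\Theta_j\in\mathcal C_j(\nu)\text{ for all }j\}\to1-\alpha.
\]
\end{theorem}

A\ref{a:dep} concerns only second moments, and no independence among the covariates is assumed. The conditions on $\sigma_j$ and $D_j$ hold if $\Var(U\mid W)$ and $\Var(W_j)$ are bounded away from zero and the pairwise correlations of the covariates are bounded away from $\pm1$. To see this, bound the variances of $\sigma_jD_j$ and $D_j\pm D_{j'}$ below by their expected conditional variances given $W$.

For false discovery rate control we use the step-down form \cite{sarkar} of the Benjamini--Hochberg procedure \cite{bh}. Order the $p$-values as $\pi_{(1)}\le\dots\le\pi_{(p)}$. Let $\hat k$ be the largest $i\ge0$ such that $\pi_{(l)}\le\alpha l/p$ for all $l\le i$, and select the $\hat k$ covariates with the smallest $p$-values. The false discovery proportion (FDP) is the fraction of selected covariates with $\Theta_j=0$, taken to be zero if none is selected. Let $k$ be the number of TEMs.

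\begin{assumption}\label{a:sig}
Detectable modifiers: for fixed $\gamma,\epsilon\in(0,1)$, we have $k\to\infty$ and $k\le p^\gamma$, and the set $\mathcal S=\{j:\sqrt n|\Theta_j|/\sigma_j\ge(1+\epsilon)\sqrt{2\log p}\}$ has at least $\epsilon k$ elements.
\end{assumption}
\begin{assumption}\label{a:rem}
Remainder rate: $\min\{\|r\|_1,\ \sqrt{\Lambda/k}\,\|r\|_2\}=o(\sqrt{\log p/n})$.
\end{assumption}

\begin{theorem}\label{thm:fdr}
Under A\ref{a:bdd}--A\ref{a:rem}, for fixed $\alpha\in(0,1)$, the FDP converges in probability to $\alpha$, and the fraction of $\mathcal S$ that is selected converges in probability to one.
\end{theorem}

The conditions on $r$ can be this weak because all $p$ biases are inner products with one function. Bessel's inequality gives $\sum_j\beta_j^2\le Cn\Lambda\|r\|_2^2$, so few of them can be large.

For an example, suppose that each nuisance error has order $\sqrt{s\log p/n}$, as is typical of $s$-sparse regressions. The usual condition for simultaneous inference is then $s^2\log^3p=o(n)$, and the condition of \cite{source} is $s^2\log^2p=o(n)$. Theorem~\ref{thm:band} needs $s^2\log p=o(n)$. If the same error rates hold in $L_4$, Theorem~\ref{thm:fdr} is satisfied by $s^2\log p=o(nk/\Lambda)$. Here both improvements are needed to reach $\log p=o(n)$. These conditions survive if the training sample is a sufficiently slowly vanishing fraction of the data, so splitting need not cost efficiency.

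\section{Right-Censored Time-to-Event Outcomes}\label{sec:tte}

The proofs use $U$ only through A\ref{a:bdd}--A\ref{a:rem}. The results therefore apply to the two survival TEM-VIPs of \cite{source}, and it remains to compute $r$. We do this on a fixed finite time grid, assuming that censoring is independent of the event time given $(A,W)$.

Given $A=a$ and $W$, let $S_a(u)$ and $\lambda_a(u)$ be the survival function and hazard, and let $c_a(u)$ be the probability that censoring has not occurred before $u$. Let $I_u$ indicate being at risk at $u$, and let $N_u$ indicate an observed event at $u$. The standard augmented pseudo-outcome for $S_a(t)$ is
\[
d_a(t)=\hat S_a(t)\Big\{1-\frac{I(A=a)}{\hat g_a}\sum_{u\le t}\frac{N_u-I_u\hat\lambda_a(u)}{\hat c_a(u)\hat S_a(u)}\Big\}.
\]
Telescoping the ratio $S_a(u)/\hat S_a(u)$ gives
\[
\E[d_a(t)\mid W]-S_a(t)=\hat S_a(t)\sum_{u\le t}\frac{S_a(u-1)}{\hat S_a(u)}\{\lambda_a(u)-\hat\lambda_a(u)\}\Big\{1-\frac{g_ac_a(u)}{\hat g_a\hat c_a(u)}\Big\}.
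\]
For the restricted mean parameter, $U$ is the sum of $d_1(t)-d_0(t)$ over the grid. For the relative parameter, \eqref{eq:U} and \eqref{eq:r} apply with $S_a(t)$ in place of $Q_a$ and the last display in place of $r_a$. If the denominators are bounded away from zero, $r$ is bounded by products of hazard errors with propensity and censoring errors. In the relative case, with $S_a(t)$ bounded away from zero, a squared survival error is added.

\section{Other Variable Importance Parameters}\label{sec:general}

Theorem~\ref{thm:tail} comes from a result on smooth functions of means. That result also covers, for instance, the standardized TEM-VIP $\Cov\{W_j,f(W)\}/\Var(W_j)^{1/2}$, a type of parameter suggested for future study in \cite{source}.

Let $X_1,\dots,X_n$ be independent copies of $X\sim P$ in $\mathbb R^q$, and let $H$ be a real function on a subset of $\mathbb R^q$. Define $R(\delta)$ as in \eqref{eq:R}, with the constraint $H(\sum_i\omega_iX_i)=\delta$ and the sign of $H(P_nX)-\delta$. Set $R\equiv0$ if $H(P_nX)$ is undefined. The normalizations in the next assumption can be arranged by translating $X$ and by translating and rescaling $H$.

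\begin{assumption}\label{a:smooth}
Smooth function of bounded means: for a constant $K\ge1$, we have $PX=0$ and $|X|\le K$. On $\{|\mu|\le1/K\}$, the function $H$ has continuous derivatives of orders one to three, with norms at most $K$. Also $H(0)=0$, and $D=\nabla H(0)^\top X$ satisfies $PD^2=1$.
\end{assumption}

\begin{proposition}\label{prop:cramer}
Under A\ref{a:smooth}, there are $c,C>0$ depending only on $q$ and $K$ such that
\[
\left|\frac{\Prob\{\pm R(0)\ge x\}}{\tail(x)}-1\right|\le\frac{C(1+|x|)}{\sqrt n}\qquad\text{for }-1\le x\le c\sqrt n.
\]
\end{proposition}

The covariance matrix of $X$ may be singular, and $X$ need not have a density. The order of the error cannot be improved. If $X$ is a random sign and $H(\mu)=\mu$, then $R(0)$ is an increasing function of a binomial variable, and an atom at $x$ carries a fraction of order $(1+x)/\sqrt n$ of the tail.

\section{Limits on Dimension and Nuisance Error}\label{sec:lower}

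Consider the absolute TEM-VIP. For $\epsilon_g,\epsilon_Q\in[0,1/4]$, let $\mathcal M(\epsilon_g,\epsilon_Q)$ contain the laws for which $W$ is uniform on $\{-1,1\}^p$, $Y$ is binary, $|g_a-1/2|\le\epsilon_g$ and $|Q_a-1/2|\le\epsilon_Q$. Take the fits $\hat g_a=\hat Q_a=1/2$. Then $U=(2A-1)(2Y-1)$, and
\[
\Var(U\mid W)\ge3/4,\qquad\sigma_j\le1,\qquad\Lambda=1,\qquad|r|\le4\epsilon_g\epsilon_Q.
\]
Thus A\ref{a:bdd}--A\ref{a:dep} hold throughout the model. Procedures in the next theorem may be randomized.

\begin{theorem}\label{thm:lower}
(a) Suppose that confidence sets for $\Theta_1,\dots,\Theta_p$, based on $n$ observations, have simultaneous coverage at least $1-\alpha$ throughout $\mathcal M(0,1/4)$. Under some law in this model, with probability at least $1-2\alpha-p^{-1/4}$, one of the sets has diameter at least $\min\{1/4,\sqrt{\log p/(4n)}\}$.

(b) Let $k\le p/2$ be odd, and suppose that $\epsilon_g\epsilon_Q=4\sqrt{k\log p/n}$. Let $\mathcal M_k$ contain the laws in $\mathcal M(\epsilon_g,\epsilon_Q)$ that have exactly $k$ TEMs, each with $\sqrt n|\Theta_j|/\sigma_j\ge2\sqrt{2\log p}$. For any selection rule based on $n'$ observations, there is a law in $\mathcal M_k$ under which
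\[
\Prob(\text{nothing is selected, or }\mathrm{FDP}\ge1/2)\ge1/2-n'^2\,2^{-p}.
\]
For $k=1$, consider any confidence set for $\Theta_1$ based on $n'$ observations with coverage at least $1-\alpha$ throughout $\mathcal M_1$. Under some law in $\mathcal M_1$, its diameter is at least $4\sqrt{\log p/n}$ with probability at least $1-2\alpha-n'^2\,2^{-p}$.
\end{theorem}

Let $\alpha<1/2$. Part (a) is a standard bound. It shows that simultaneous confidence sets cannot shrink unless $\log p=o(n)$, even in a randomized trial. Part (b) shows that no method attains the conclusions of Theorem~\ref{thm:fdr} if $o$ is replaced by $O$ in A\ref{a:rem}. The same is true of the coverage in Theorem~\ref{thm:band} combined with the width in Corollary~\ref{cor:any}, since $4>2\sqrt2$. The number $n'$ may include the training sample.

\section{Discussion}\label{sec:disc}

The signed root \eqref{eq:R} turns the pointwise normal limit of \cite{source} into a tail approximation valid at every level $e^{-o(n)}$, provided the remainder is small enough. Because all TEM-VIPs share one remainder, testing many weakly dependent covariates tolerates less accurate nuisance estimators than testing one.

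The results have limits. They use an independent training sample, and we have not analyzed cross-fitted or targeted estimators in the far tail. Under arbitrary correlation we prove exact marginal calibration and valid simultaneous coverage, while exact simultaneous coverage and the weaker remainder conditions use A\ref{a:dep}. The lower bounds concern the absolute parameter with $\Lambda=1$. Theorem~\ref{thm:fdr} treats the step-down procedure. The step-up version would need control of the null counts over all thresholds at once, which our moment calculation does not give. Finally, the constants are not explicit, and we report no numerical study.

\section*{Appendix}

Constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on the fixed constants in the assumptions and, where relevant, on a fixed integer $m$. Other symbols introduced here are local to the Appendix.

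\subsection*{Preliminary Lemmas}

Assume A\ref{a:smooth}. For a law $F$ on $\{|X|\le K\}$, put $\Delta(F)=|FX|+|(F-P)XX^\top|$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Prob\{\Delta(P_n)>t\}\le Ce^{-cnt^2}.
\end{equation}
The main step is part (c) of the next lemma. Around a linear tilt of $P$, the linear term of the signed root is exactly the rescaled log likelihood ratio of that tilt.

\begin{lemma}\label{lem:expand}
There is $\eta_0>0$, depending only on $q$ and $K$, such that the following hold for all samples with $\Delta(P_n)\le\eta_0$.

(a) If $|\delta|\le\eta_0$, then
\[
R(\delta)=\sqrt n\{H(P_nX)-\delta\}\{1+O(\Delta(P_n)+|\delta|)\},\qquad|R(\delta)-R(0)|\le C\sqrt n|\delta|.
\]

(b) For every $\delta$, $\ K|R(\delta)|/\sqrt n\ge\min(|\delta|,1)/K-|P_nX|$.

(c) For every $\tau\in(0,\eta_0]$ there are $s\in[\tau/2,2\tau]$ and a vector function $Z$ of $X$, with dimension and norm at most $C$, neither of which depends on the sample, such that the following holds. With
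\[
L=1+sD\ge1/2,\qquad\phi=(\log L-\tau^2/2)/\tau,
\]
we have $P[L\phi]=0$, $P[LZ]=0$, $|\phi-D|\le C\tau$, and
\begin{equation}\label{eq:expand}
|R(0)/\sqrt n-\tau-P_n\phi|\le C|P_nZ|^2.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a local solution.} For $\xi=(\lambda,\mu)\in\mathbb R\times\mathbb R^q$, put $h=h_\mu(X)=\nabla H(\mu)^\top(X-\mu)$ and
\[
\psi_\xi=\Big(\frac{X-\mu}{1+\lambda h},\,H(\mu)\Big),\qquad
v_\xi=h^2\kappa(\lambda h),\qquad
\kappa(u)=\frac2{u^2}\Big\{\log(1+u)-\frac u{1+u}\Big\}.
\]
The function $\kappa$ is smooth near zero, with $\kappa(0)=1$. On a small ball $|\xi|\le c_0$, we have $|\lambda h|\le1/2$, and $\psi_\xi$ and $v_\xi$ have bounded derivatives in $\xi$ up to order two. A dot denotes the first derivative. The matrix $\mathcal J=P\dot\psi_0$ acts by
\[
\mathcal J(\lambda,\mu)=\big(-\lambda P[XD]-\mu,\ \nabla H(0)^\top\mu\big).
\]
Its inverse is bounded: since $PD^2=1$, the equation $\mathcal J(\lambda,\mu)=(u,t)$ gives $\lambda=-t-\nabla H(0)^\top u$ and $\mu=-u-\lambda P[XD]$.

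Let $\eta=\Delta(F)+|\delta|$. We have $F\dot\psi_\xi=\mathcal J+O(|\xi|+\eta)$ and $Fv_\xi=1+O(|\xi|+\eta)$. Choose $c_0$ small, and then $\eta_1$ small. For $\eta\le\eta_1$ and $|\xi|\le c_0$, this gives
\begin{equation}\label{eq:contract}
\|I-\mathcal J^{-1}F\dot\psi_\xi\|\le1/2,\qquad Fv_\xi\ge1/2.
\end{equation}
The map $\xi\mapsto\xi-\mathcal J^{-1}\{F\psi_\xi-(0,\delta)\}$ is a contraction and moves the origin by $O(\eta)$, so it maps the ball into itself. Hence $F\psi_\xi=(0,\delta)$ has a unique solution $\xi(F,\delta)$ in the ball. For every $\xi'$ in the ball,
\begin{equation}\label{eq:apriori}
|\xi(F,\delta)-\xi'|\le C|F\psi_{\xi'}-(0,\delta)|.
\end{equation}
In particular, $\xi(F,\delta)=O(\eta)$ and $|\xi(F,\delta)-\xi(F,0)|\le C|\delta|$.

At the solution, define $\RR(F,\delta)=\lambda(Fv_\xi)^{1/2}$. The equations imply $F[h/(1+\lambda h)]=0$, and therefore
\begin{equation}\label{eq:dual}
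F[(1+\lambda h)^{-1}]=1,\qquad F\log(1+\lambda h)=\RR(F,\delta)^2/2.
\end{equation}
They also imply $FX-\mu=\lambda F[(X-\mu)h/(1+\lambda h)]$. Expanding $H$ at $\mu$ gives $H(FX)-\delta=\lambda\{1+O(\eta)\}$. It follows that
\begin{equation}\label{eq:wald}
\RR(F,\delta)=\{H(FX)-\delta\}\{1+O(\eta)\},\qquad|\RR(F,\delta)-\RR(F,0)|\le C|\delta|.
\end{equation}

\emph{Step 2: the local solution is the global minimizer.} Take $F=P_n$. By \eqref{eq:dual}, the weights $n\omega_i=\{1+\lambda h(X_i)\}^{-1}$ are feasible, with objective value $n\RR^2/2$. The weight vectors with objective at most this value form a compact subset of the open simplex. By Pinsker's inequality they satisfy $\sum_i|\omega_i-1/n|\le|\RR|=O(\eta)$, so their weighted means are $O(\eta)$. A constrained minimizer $\omega$ therefore exists, and $\mu'=\sum_i\omega_iX_i=O(\eta)$.

The sample variance of $h_{\mu'}$ is $1+O(\eta)$, so the gradients of the two constraints are linearly independent. Lagrange's condition reads $(n\omega_i)^{-1}=a+\lambda'h_{\mu'}(X_i)$. Multiplying by $\omega_i$ and summing gives $a=1$. Since $h_{\mu'}$ is bounded, $P_n|h_{\mu'}|\ge c$, and so
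\[
\frac{c|\lambda'|}{1+C|\lambda'|}\le P_n\frac{|\lambda'h_{\mu'}|}{1+\lambda'h_{\mu'}}=\sum_i|\omega_i-1/n|=O(\eta).
\]
For small $\eta_1$, the point $(\lambda',\mu')$ lies in the ball and solves the equations of Step 1. It therefore equals $\xi(P_n,\delta)$. The signs agree by \eqref{eq:wald}, so $R(\delta)=\sqrt n\,\RR(P_n,\delta)$. This proves (a).

For (b), any feasible $\omega$ has $|\sum_i\omega_iX_i|\ge\min(|\delta|,1)/K$. Also $|\sum_i\omega_iX_i-P_nX|\le K\sum_i|\omega_i-1/n|$. Apply Pinsker's inequality and take the infimum over $\omega$.

\emph{Step 3: expansion at the tilt.} Take $\delta=0$ and drop it from the notation. For small $s\ge0$, let $dP^\star=(1+sD)\,dP$ and $\xi_s=(s,0)$. Then $\Delta(P^\star)=O(s)$ and
\[
P^\star\psi_{\xi_s}=(PX,0)=0.
\]
Thus $\xi(P^\star)=\xi_s$, and $\RR(P^\star)=s\{1+O(s)\}$ is continuous in $s$. If $\eta_0$ is small enough, we can choose $s=\tau\{1+O(\tau)\}$ with $\RR(P^\star)=\tau$ and $\Delta(P^\star)\le\eta_1/2$. By \eqref{eq:dual}, $P^\star\log L=\tau^2/2$. Hence $P^\star\phi=0$, and $\phi=D+O(\tau)$.

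Let $Z$ list the entries of $\psi_\xi,\dot\psi_\xi,v_\xi,\dot v_\xi$ at $\xi_s$, centered under $P^\star$. For $\Delta(F)\le\eta_1$, put $z=|FZ|$. By \eqref{eq:apriori}, $\xi(F)-\xi_s=O(z)$. Taylor's formula and \eqref{eq:contract} give
\begin{align*}
\xi(F)-\xi_s&=-(P^\star\dot\psi_{\xi_s})^{-1}F\psi_{\xi_s}+O(z^2),\\
Fv_{\xi(F)}-P^\star v_{\xi_s}&=(F-P^\star)v_{\xi_s}+(P^\star\dot v_{\xi_s})\{\xi(F)-\xi_s\}+O(z^2).
\end{align*}
So, for a vector $b$ that does not depend on $F$, and uniformly in $\tau$,
\begin{equation}\label{eq:lin}
\RR(F)=\tau+b^\top FZ+O(z^2).
\end{equation}

To identify $b^\top Z$, let $F_t$ mix $P^\star$ with a point mass of weight $t$ at $y$, where $|y|\le K$, and let $t\downarrow0$. The gradient of $\log(1+\lambda h_\mu)$ in $\xi$ at $\xi_s$ has $P^\star$-mean
\[
\big(PD,\ s\nabla^2H(0)PX-s\nabla H(0)\big)=\big(0,\,-s\nabla H(0)\big).
\]
We have $\xi(F_t)-\xi_s=O(t)$. The constraint $H(\mu)=0$ gives $\nabla H(0)^\top\mu=O(t^2)$ at $\xi(F_t)$. Hence \eqref{eq:dual} yields
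\[
\RR(F_t)^2/2=F_t\log L+O(t^2)=\tau^2/2+t\tau\phi(y)+O(t^2).
\]
Comparison with \eqref{eq:lin} shows that $b^\top Z(y)=\phi(y)$. Taking $F=P_n$ in \eqref{eq:lin} proves (c).
\end{proof}

\begin{lemma}\label{lem:local}
Under $\Prob^\star$, let $(\phi_i,Z_i)$, $i=1,\dots,n$, be independent and identically distributed with bounded norms and dimensions, where $n\ge2$ and $\phi_i\in\mathbb R^m$. Put $V=n^{-1/2}\sum_i\phi_i$ and $G=n^{-1/2}\sum_iZ_i$. Suppose that $\Cov^\star(\phi_1)\succeq I/2$ and $|\E^\star G|\le1$.

(a) For every cube $\mathcal I$ of side $w\ge n^{-1/2}$ and every $u\ge0$,
\[
\Prob^\star(V\in\mathcal I,\ |G|^2\ge u)\le Cw^me^{-cu}.
\]

(b) If $\E^\star V\to0$, $\Cov^\star(\phi_1)\to I$, $x\to\infty$ and $x=o(\sqrt n)$, then for every fixed real $a$,
\[
x^m\,\E^\star\big[e^{-x\sum_lV_l}\,I(xV_l\ge a\text{ for all }l)\big]\to(2\pi)^{-m/2}e^{-ma}.
\]
\end{lemma}

\begin{proof}
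For $|t|\le c_1$ with $c_1$ small, $|\E^\star e^{\mathrm it^\top\phi_1}|^2=\E^\star\cos\{t^\top(\phi_1-\phi_2)\}\le1-c|t|^2$. Let $V'$ be the part of $V$ formed by any set of at least $n/3$ summands. Its characteristic function is then at most $e^{-c|t|^2}$ in modulus for $|t|\le c_1\sqrt n$. Let $\Xi$ be an independent vector with a fixed law whose characteristic function vanishes for $|t|>c_1$. By Fourier inversion, $V'+\Xi/\sqrt n$ has density at most $C$. Since $|\Xi|\le C$ with probability at least $1/2$, it follows that $\Prob^\star(V'\in\mathcal I)\le Cw^m$.

Now split the sample into two halves. If $|G|^2\ge u$, one half contributes a vector of norm at least $\sqrt u/2$ to $G$. By Hoeffding's inequality this has probability at most $Ce^{-cu}$. Condition on that half and apply the preceding bound to the other half. This proves (a).

For (b), dominated convergence in the inversion formula shows that the density of $V+\Xi/\sqrt n$ converges uniformly to the standard normal density. For continuous $\chi$ with compact support, therefore,
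\[
x^m\,\E^\star\chi(xV+x\Xi/\sqrt n)\to(2\pi)^{-m/2}\int\chi.
\]
Given $\Xi$, the difference $\chi(xV+x\Xi/\sqrt n)-\chi(xV)$ vanishes unless $V$ lies in one of two cubes of side $O(1/x)$. It is bounded by the modulus of continuity of $\chi$ at $x|\Xi|/\sqrt n$, which tends to zero. By (a), we may delete $\Xi$ from the display. Thus the measures $x^m\Prob^\star(xV\in\cdot)$ converge vaguely to $(2\pi)^{-m/2}$ times Lebesgue measure. By (a), they give mass at most $C$ to each unit cube. The function $e^{-\sum_ly_l}I(y_l\ge a\text{ for all }l)$ is continuous almost everywhere, and its suprema over a tiling by unit cubes are summable. Its integrals therefore converge.
\end{proof}

\subsection*{Proposition~\ref{prop:cramer}}
\begin{proof}
We may assume that $n$ is large. Replacing $H$ by $-H$ changes the sign of $R(0)$, so one sign suffices. Let $0<x\le c\sqrt n$, and apply Lemma~\ref{lem:expand}(c) with $\tau=x/\sqrt n$. Put $V=\sqrt nP_n\phi$ and $G=\sqrt nP_nZ$. Let $\Prob^\star$ be the law of a sample from $L\,dP$. Then
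\[
d\Prob/d\Prob^\star=e^{-x^2/2-xV}.
\]
Under $\Prob^\star$, both $V$ and $G$ are centered, and $V$ has standard deviation $\varsigma=1+O(\tau)$.

By \eqref{eq:hoeff} and \eqref{eq:expand},
\[
|\Prob\{R(0)\ge x\}-\Prob(V\ge0)|\le Ce^{-c\eta_0^2n}+\Prob(|V|\le C|G|^2/\sqrt n).
\]
Split the last event according to $u-1\le|G|^2<u$ for integers $u\ge1$. By Lemma~\ref{lem:local}(a), its probability is at most
\[
Ce^{-x^2/2}\sum_{u\ge1}e^{C\tau u}\,\frac u{\sqrt n}\,e^{-cu}\le\frac{Ce^{-x^2/2}}{\sqrt n},
\]
provided $\tau$ is below a small constant. The term $Ce^{-c\eta_0^2n}$ then obeys the same bound.

Let $M(y)=e^{y^2/2}\tail(y)$. The function $v\mapsto e^{-xv}I(v\ge0)$ has total variation $2$, so the Berry--Esseen theorem gives
\[
\Prob(V\ge0)=e^{-x^2/2}\,\E^\star[e^{-xV}I(V\ge0)]=e^{-x^2/2}\{M(\varsigma x)+O(n^{-1/2})\}.
\]
For $y>0$, $M(y)$ decreases, $yM(y)$ increases, and $M(y)\ge c/(1+y)$. Hence $M(\varsigma x)=M(x)\{1+O(\tau)\}$, and the claim follows for $x>0$. For $-1\le x\le0$, use $\Prob\{R(0)\ge x\}=1-\lim_{y\downarrow|x|}\Prob\{-R(0)\ge y\}$.
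\end{proof}

\subsection*{Theorem~\ref{thm:tail}}
\begin{proof}
Let $\mu_0$ be the mean of $(W_j,U,W_jU,W_j^2)$, and let $X$ be this vector minus $\mu_0$. Put
\[
H(\mu)=\{\vartheta(\mu_0+\mu)-\tilde\Theta_j\}/\sigma_j,\qquad\vartheta(y)=(y_3-y_1y_2)/(y_4-y_1^2).
\]
By A\ref{a:bdd} and A\ref{a:var}, assumption A\ref{a:smooth} holds with $K$ depending only on $B$. Here $D=D_j$ and $R_j(\theta)=R\{(\theta-\tilde\Theta_j)/\sigma_j\}$. Write $\Delta_j$ for the corresponding $\Delta(P_n)$, and put $\tilde R_j=R_j(\tilde\Theta_j)$.

Proposition~\ref{prop:cramer} applies to $\tilde R_j$. By Lemma~\ref{lem:expand}(a),
\begin{equation}\label{eq:shift}
|R_j(\Theta_j)-\tilde R_j|\le C\beta_j\qquad\text{if }\Delta_j\le\eta_0\text{ and }\beta_j\le c\sqrt n.
\end{equation}
Up to an error $Ce^{-c\eta_0^2n}$, the probability in \eqref{eq:main} therefore lies between $\Prob(\pm\tilde R_j\ge x+C\beta_j)$ and $\Prob(\pm\tilde R_j\ge x-C\beta_j)$. In the stated range, $\tail(x\pm C\beta_j)=\tail(x)[1+O\{(1+x)\beta_j\}]$, and the exponential error is $O\{\tail(x)/\sqrt n\}$. This proves \eqref{eq:main}.

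The bound on $\beta_j$ follows from $|\bar W_j|\le2B$. Equation~\eqref{eq:linear} follows from Lemma~\ref{lem:expand}(a), because $\Delta_j=O_P(n^{-1/2})$ and $H(P_nX)=P_nD_j+O(|P_nX|^2)$.
\end{proof}

\subsection*{Corollary~\ref{cor:any}}
\begin{proof}
By \eqref{eq:hoeff} and a union bound, $\max_j\Delta_j\le C\sqrt{\log p/n}$ with probability tending to one. Since $z_\nu\sim\sqrt{2\log p}$, Lemma~\ref{lem:expand}(b) then shows that every $\theta\in\mathcal C_j(\nu)$ is within $C\sqrt{\log p/n}$ of $\tilde\Theta_j$. Lemma~\ref{lem:expand}(a) gives the first claim. For the second, sum \eqref{eq:main} over $j$ and both signs at $x=z_\nu$.
\end{proof}

\subsection*{Exceedance Counts}

In the next two lemmas, assume A\ref{a:bdd}--A\ref{a:dim}. Let $k$ be any sequence with $1\le k\le p^\gamma$ for a fixed $\gamma<1$. Let $\nu$ be a fixed positive multiple of $k$, and put $x=z_\nu$ and $\tau=x/\sqrt n$. Then
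\begin{equation}\label{eq:x}
c\log p\le x^2\le\{2+o(1)\}\log p,\qquad pe^{-x^2/2}=\nu p^{o(1)},\qquad\tau\to0.
\end{equation}
For a nonrandom index set $J$ with $|J|/p\to1$, define
\[
N(\nu)=\#\{j\in J:|R_j(\Theta_j)|\ge x\},\qquad\tilde N(\nu)=\#\{j\in J:|\tilde R_j|\ge x\}.
\]

We use two forms of Bessel's inequality. For $y\in L_2(P_0)$ and $b=P_0[\bar Wy]$, we have $|b|^2=P_0[(b^\top\bar W)y]\le\sqrt\Lambda\,|b|\,\|y\|_2$. Hence $|b|^2\le\Lambda\|y\|_2^2$. Taking $y=U$ gives $\sum_j\tilde\Theta_j^2\le C\Lambda$. Applying the same inequality to $\bar Uy$ and to $r$ then gives
\begin{equation}\label{eq:bessel}
\sum_j(P_0[D_jy])^2\le C\Lambda\|y\|_2^2,\qquad\sum_j\beta_j^2\le Cn\Lambda\|r\|_2^2.
\end{equation}

\begin{lemma}\label{lem:moments}
For each fixed $m\ge1$, the $m$th factorial moment of $\tilde N(\nu)$ is $\{1+o(1)\}\nu^m$.
\end{lemma}

\begin{proof}
A \emph{tuple} consists of distinct $j_1,\dots,j_m\in J$ and signs $e_1,\dots,e_m$. There are $\{1+o(1)\}(2p)^m$ tuples. The factorial moment is the sum over tuples of $\Prob(\mathcal E)$, where
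\[
\mathcal E=\{e_l\tilde R_{j_l}\ge x\text{ for all }l\}.
\]
Put $D_{(l)}=e_lD_{j_l}$. Let $L_l=1+s_lD_{(l)}$, $\phi_l$ and $Z_l$ be given by Lemma~\ref{lem:expand}(c) for $e_l\tilde R_{j_l}$. These functions depend on the tuple only through $(j_l,e_l)$.

Call a tuple \emph{regular} if
\[
\Big|P_0\Big[y\prod_{i\in I}D_{(i)}\Big]\Big|\le x^{-3}
\]
for every $l$, every nonempty $I\subseteq\{1,\dots,m\}\setminus\{l\}$, and every entry $y$ of $(D_{(l)},L_l\phi_l,L_lZ_l)$. The number of these conditions is bounded. For any one of them, choose $i\in I$ and fix all signs and all indices except $j_i$. By \eqref{eq:bessel}, at most $C\Lambda x^6$ values of $j_i$ violate it. So at most $p^{m-1+o(1)}$ tuples are irregular.

\emph{Regular tuples.} Expanding the product gives $\zeta:=P_0\prod_lL_l=1+O(\tau^2x^{-3})$, so $\zeta^n\to1$. Let $\Prob^\star$ be the law of a sample from $\zeta^{-1}\prod_lL_l\,dP_0$. Put $V_l=\sqrt nP_n\phi_l$ and $G=\sqrt nP_n(Z_1,\dots,Z_m)$. Then
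\[
d\Prob/d\Prob^\star=\zeta^n\exp\Big(-mx^2/2-x\sum_lV_l\Big).
\]
Since $P_0[L_l\phi_l]=0$ and $P_0[L_lZ_l]=0$, regularity shows that $\E^\star V$ and $\E^\star G$ are $O(\sqrt n\,\tau x^{-3})=o(1)$. The density of one tilted observation is $1+O(\tau)$, and $\phi_l=D_{(l)}+O(\tau)$. So the tilted covariance matrix of $(\phi_1,\dots,\phi_m)$ tends to the identity, and Lemma~\ref{lem:local} applies.

We may ignore the event that some $\Delta_{j_l}$ exceeds $\eta_0$, because its probability under $\Prob$ is $o\{\tail(x)^m\}$. Off this event, \eqref{eq:expand} gives
\[
|x(e_l\tilde R_{j_l}-x)-xV_l|\le C\tau|G|^2.
\]
Fix $a>0$ and an integer $u_0$. For large $n$, on $\{|G|^2<u_0\}$, the event $\mathcal E$ contains $\{\min_lxV_l\ge a\}$ and is contained in $\{\min_lxV_l\ge-a\}$. On $\{u\le|G|^2<u+1\}$, both $\mathcal E$ and $\{\min_lxV_l\ge a\}$ imply $\min_lxV_l\ge-C\tau(u+1)$. Tile this orthant by unit cubes and use Lemma~\ref{lem:local}(a). For either event, the contribution of $\{|G|^2\ge u_0\}$ to the $\Prob^\star$-integral of $x^me^{-x\sum_lV_l}$ is at most
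\[
C\sum_{u\ge u_0}e^{C\tau(u+1)-cu}\le Ce^{-cu_0/2}.
\]
Apply Lemma~\ref{lem:local}(b) at $\pm a$, and then let $a\downarrow0$ and $u_0\to\infty$. We obtain
\[
\Prob(\mathcal E)=\{1+o(1)\}\Big(\frac{e^{-x^2/2}}{x\sqrt{2\pi}}\Big)^m=\{1+o(1)\}\tail(x)^m.
\]
This holds along every sequence of regular tuples, and hence uniformly over them. Their total contribution is $\{1+o(1)\}\nu^m$.

\emph{Irregular tuples.} By \eqref{eq:hoeff}, all $\Delta_{j_l}$ are at most $C\tau$ outside an event of probability $Ce^{-mx^2}$. Lemma~\ref{lem:expand}(a) then gives $e_l\tilde R_{j_l}=\sqrt nP_nD_{(l)}+o(x)$.

Let $\varrho=(1-\rho)/(1+\rho)\in(0,1]$. Suppose that $a_1,\dots,a_m\in[0,1]$ have sum $a\ge1$, and that $\Var(\sum_la_lD_{(l)})\le a+\varrho/2$. Bernstein's inequality and the bound $a^2/(a+\varrho/2)\ge a-\varrho/2$ give
\begin{equation}\label{eq:crude}
\Prob(\mathcal E)\le\exp[-\{a-\varrho/2-o(1)\}x^2/2].
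\end{equation}
The term $Ce^{-mx^2}$ has been absorbed, since $a\le m$.

Join distinct $j,j'$ by an edge if $|P_0[D_jD_{j'}]|>\varrho/(2m^2)$. By \eqref{eq:bessel}, all degrees in this graph are at most $C\Lambda=p^{o(1)}$. Let $b$ be the number of components of the subgraph induced by a tuple.

If $b=m$, take all $a_l=1$ in \eqref{eq:crude}. By \eqref{eq:x}, irregular tuples of this kind contribute at most
\[
p^{m-1+o(1)}e^{-mx^2/2+x^2/4}\le\nu^mp^{-1/2+o(1)}.
\]
If $b<m$, give weight $1/(1+\rho)$ to two indices in one component, weight $1$ to one index in each other component, and weight $0$ to the rest. Then $a=b+\varrho$. By A\ref{a:dep}, the weighted pair has variance at most $2/(1+\rho)$, so the variance condition holds. There are at most $p^{b+o(1)}$ tuples with $b$ components. They contribute at most
\[
p^{b+o(1)}e^{-(b+\varrho/2)x^2/2}=\nu^bp^{o(1)}e^{-\varrho x^2/4}=o(\nu^m),
\]
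by \eqref{eq:x} and because $\nu$ is bounded away from zero.
\end{proof}

\begin{lemma}\label{lem:bias}
If A\ref{a:rem} holds for the sequence $k$, then $\E|N(\nu)-\tilde N(\nu)|=o(k)$. Also, outside a set of $o(k)$ indices, $\beta_j=o(\sqrt{\log p})$ uniformly in $j$.
\end{lemma}

\begin{proof}
Choose positive $t_n\to0$ such that the minimum in A\ref{a:rem} is at most $t_n^2\sqrt{\log p/n}$. Let $J_3=\{j:\beta_j>t_n\sqrt{\log p}\}$. Divide the other indices into $J_1$, where $\beta_j\le1/\log p$, and its complement $J_2$.

Suppose that the minimum is attained by $\|r\|_1$. Then $J_3$ is empty for large $n$. Since $|r|\le2B$, \eqref{eq:bessel} and A\ref{a:dim} give
\[
\sum_j\beta_j^2\le Cn\Lambda\|r\|_1\le p^{1/2+o(1)}.
\]
Otherwise, \eqref{eq:bessel} gives $\sum_j\beta_j^2\le Ct_n^4k\log p$, so $|J_3|\le Ct_n^2k$. In both cases,
\[
|J_3|=o(k),\qquad|J_2|\le(\log p)^2\sum_j\beta_j^2\le p^{\max(\gamma,1/2)+o(1)}.
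\]

For $j\notin J_3$, \eqref{eq:shift} shows that the two exceedance indicators can differ only if $\Delta_j>\eta_0$ or $\big||\tilde R_j|-x\big|\le C\beta_j$. By Proposition~\ref{prop:cramer}, the latter event has probability $o(\nu/p)$ uniformly on $J_1$, because $x/\log p\to0$. On $J_2$, its probability is at most $C\tail(x-Ct_n\sqrt{\log p})=p^{o(1)}\nu/p$. Summing,
\[
\E|N(\nu)-\tilde N(\nu)|\le o(\nu)+|J_2|\,p^{-1+o(1)}\nu+|J_3|+Cpe^{-cn}=o(k).\qedhere
\]
\end{proof}

\subsection*{Theorem~\ref{thm:band}}
\begin{proof}
Apply Lemmas~\ref{lem:moments} and~\ref{lem:bias} with $k=1$ and $J=\{1,\dots,p\}$. The factorial moments of $\tilde N(\nu)$ converge to those of the Poisson law with mean $\nu$, so $\tilde N(\nu)$ converges to that law. Moreover, $N(\nu)=\tilde N(\nu)$ with probability tending to one.
\end{proof}

\subsection*{Theorem~\ref{thm:fdr}}
\begin{proof}
Take $J=\{j:\Theta_j=0\}$, so that $N(\nu)$ counts the null $p$-values that are at most $\nu/p$. Lemma~\ref{lem:moments} with $m=1,2$, Chebyshev's inequality and Lemma~\ref{lem:bias} give $N(ak)/k\to a$ in probability for each $a>0$. By monotonicity, the convergence is uniform for $a$ in compact subsets of $(0,\infty)$.

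By Lemma~\ref{lem:bias}, all but $o(k)$ indices in $\mathcal S$ satisfy $\sqrt n|\tilde\Theta_j|/\sigma_j\ge(1+\epsilon/2)\sqrt{2\log p}$. Consider such an index, and recall that $\Delta_j=O_P(n^{-1/2})$. If $|\tilde\Theta_j|/\sigma_j$ is below a small constant depending on $\epsilon$, apply Lemma~\ref{lem:expand}(a). Otherwise apply Lemma~\ref{lem:expand}(b). In either case,
\[
|R_j(0)|\ge(1+\epsilon/4)\sqrt{2\log p}\ge z_\alpha
\]
with probability tending to one, uniformly over these indices. By Markov's inequality, all but $o_P(k)$ members of $\mathcal S$ have $\pi_j\le\alpha/p$ and are selected. This proves the second claim, and shows that $\hat k\ge\epsilon k/2$ with probability tending to one.

Let $i=\lceil2k/(1-\alpha)\rceil$. At most $k+N(\alpha i)=k+\alpha i+o_P(k)$ of the $p$-values are at most $\alpha i/p$. With probability tending to one, this number is less than $i$, and then $\hat k<i$. The selected set is exactly $\{j:\pi_j\le\alpha\hat k/p\}$. The uniform convergence above therefore gives $\mathrm{FDP}=N(\alpha\hat k)/\hat k\to\alpha$ in probability.
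\end{proof}

\subsection*{Theorem~\ref{thm:lower}}
\begin{proof}
(a) Let $b=\min\{1/4,\sqrt{\log p/(4n)}\}$. Let $P^{(0)}$ have $g_a=Q_a=1/2$. Let $P^{(j)}$ differ from it only in that $Q_1=1/2+bW_j$, so that $\Theta_j=b$. The likelihood ratio of one observation is $1+2bAW_j(2Y-1)$, and these perturbations are orthogonal across $j$. The uniform mixture of the $n$-fold products of the $P^{(j)}$ thus has $\chi^2$-divergence
\[
\{(1+2b^2)^n-1\}/p\le p^{-1/2}
\]
from the $n$-fold product of $P^{(0)}$. The total variation distance is at most $p^{-1/4}$. Under the mixture, some set contains $b$ with probability at least $1-\alpha$. Under $P^{(0)}$, all sets contain $0$ with probability at least $1-\alpha$. Both events therefore occur under $P^{(0)}$ with probability at least $1-2\alpha-p^{-1/4}$.

(b) Let $I_1,I_2$ be disjoint sets of $k$ indices, with $1\in I_1$. Put $M_l(w)=\operatorname{sign}(\sum_{j\in I_l}w_j)$ and $b=\epsilon_g\epsilon_Q$. For $j\in I_l$,
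\[
\E[W_jM_l(W)]=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge(2k)^{-1/2},
\]
and this expectation is zero for other $j$. For $l=1,2$ and an even function $\zeta:\{-1,1\}^p\to\{-1,1\}$, define a law by
\[
g_1=\tfrac12+\epsilon_g\zeta M_{3-l},\qquad Q_0=\tfrac12,\qquad Q_1=\tfrac12+bM_l+\tfrac12\epsilon_Q\zeta.
\]
Since $\zeta$ is even, $\E[W_j\zeta(W)]=0$ for all $j$. The TEMs are therefore exactly the indices in $I_l$, and they satisfy $\sqrt n\,\Theta_j\ge2\sqrt{2\log p}$. Also $b\le\epsilon_Q/4$, so the law belongs to $\mathcal M_k$.

Draw the values of $\zeta$ as independent fair signs, one for each pair $\{w,-w\}$. Given $W=w$ and averaged over $\zeta(w)$, the outcomes $(A,Y)=(0,0)$ and $(0,1)$ each have probability $1/4$. The outcome $(1,1)$ has probability $1/4+b\{M_1(w)+M_2(w)\}/2$. None of these depends on $l$. The two mixture laws of the sample thus agree on the event that no two covariate vectors are equal up to sign. Their total variation distance is at most $n'^2\,2^{-p}$.

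For $l=1,2$, consider the event that more than half of the selected indices lie in $I_l$. These two events are disjoint. So for some $l$, the event has probability at most $(1+n'^2\,2^{-p})/2$ under mixture $l$, and hence under one of its components. This proves the first claim.

If $k=1$, then $\Theta_1=b$ for $l=1$ and $\Theta_1=0$ for $l=2$. Under the first mixture, the confidence set contains both values with probability at least $1-2\alpha-n'^2\,2^{-p}$. The same holds under one of its components, and $b=4\sqrt{\log p/n}$.
\end{proof}

\end{document}
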